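# Every Good Arm Counts: Near-Optimal Fixed-Budget Rates on Every Instance

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors and on every instance, the optimal error exponent for returning an $\epsilon$-good arm after $T$ pulls of an $n$-armed bandit. It is $T/H_\star(\epsilon)$, where $1/H_\star(\epsilon)$ is a sum of one rate per good arm. This complexity is at most four times the complexity $H_2(\epsilon)$ of Zhao et al. (2023) and can be polynomially smaller. A parameter-free variant of Sequential Halving attains it at every budget, including $T<n$, with a loss of $O(\log^2 n)$. The same algorithm has simple regret $O(\sqrt{n/T})$. Conversely, no algorithm improves on $H_\star(\epsilon)$ by more than a constant, even if it knows the instance up to a permutation. When $k$ arms are good, a loss of order $\log n+\log^2k$ is unavoidable in the worst case. Our algorithm matches this loss up to a factor $\log\log n$, and up to a constant when $k\ge\sqrt n$.

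## 1 Introduction

A learner spends $T$ pulls on $n$ arms with unknown means $1\ge\mu_1\ge\dots\ge\mu_n\ge0$ and then returns an arm $J$. Let $\Delta_i=\mu_1-\mu_i$. Arm $i$ is *$\epsilon$-good* if $\Delta_i\le\epsilon$, and $g(\epsilon)$ counts these arms. We study the *$\epsilon$-error probability* $\mathbb P(\Delta_J>\epsilon)$ of algorithms that are not told $\epsilon$. Its integral over $\epsilon$ is the simple regret $\mathbb E\Delta_J$.

The strongest general guarantee we know is Theorem 1 of Zhao et al. (2023). It says that Sequential Halving (SH; Karnin et al., 2013) satisfies, once the budget is large enough,

$$
\mathbb P(\Delta_J>\epsilon)\le\exp\Big(-\tilde\Theta\Big(\frac{T}{H_2(\epsilon)}\Big)\Big),\qquad H_2(\epsilon)=\frac1{g(\epsilon/2)}\max_{i>g(\epsilon)}\frac{i}{\Delta_i^2}.
$$

This bound gives no credit for good arms whose gap exceeds $\epsilon/2$. Its comparison with the lower bound of Katz-Samuels and Jamieson (2020) assumes $g(\epsilon/2)\asymp g(\epsilon)$, and it leaves open which logarithmic factors are needed.

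We show that a different quantity governs the problem. With $k=g(\epsilon)$, define

$$
\rho_j=\min_{i>k}\frac{(\mu_j-\mu_i)^2}{i}\quad(j\le k),\qquad \frac1{H_\star(\epsilon)}=\sum_{j=1}^k\rho_j. \tag{1}
$$

Roughly, $\rho_j$ is the exponential rate at which the chance of losing arm $j$ decays. An error loses every good arm, and the rates add.

Our first contribution is to prove that $H_\star$ is the right complexity. SH attains it up to a factor $\ln n\,\ln(2k)$ (Theorem 1), and it is a lower bound on every instance (Theorem 2). We also show that a factor $\ln n+\ln^2k$ must be lost on some instances (Theorem 3).

Our second contribution is Wild-card Sequential Halving (WSH). It needs no minimum budget depending on the instance, nearly attains this logarithmic factor, and is minimax optimal up to a constant (Theorem 4). Having the instance-dependent and minimax guarantees together answers the first open problem of Zhao et al. (2023).

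**Table 1.** Error exponents up to constants, with $\Gamma\lesssim\min\{\ln^2n,\ (\ln n+\ln^2k)\ln\ln n\}$.

| | Exponent | Covers $T<n$ |
|---|---|---|
| SH (Zhao et al.) | $T/(H_2(\epsilon)\cdot\text{polylog})$ | no |
| Bracketing SH (Zhao et al.) | $T/(\max\{H_2(\epsilon/2),\epsilon^{-2}\}\cdot\text{polylog})$ | yes |
| SH (Theorem 1) | $T/(H_\star(\epsilon)\ln n\,\ln(2k))$ | no |
| WSH (Theorem 4) | $\max\{T/(\Gamma H_\star(\epsilon)),\ T\epsilon^2/n\}$ | yes |
| Any algorithm (Theorem 2) | at most $T/H_\star(\epsilon)+\ln(k+1)$ | yes |

Appendix A discusses related work and the origin of the ideas we use. Appendices B and C contain the proofs.

## 2 Preliminaries

Rewards are independent, identically distributed within each arm, and 1-sub-Gaussian around their means.

**Notation.** The letters $c,C$ denote positive universal constants that may change from line to line. Fix $\epsilon\ge0$ with $k=g(\epsilon)<n$, since otherwise no error is possible. The error event is $\{J>k\}$. Put $b=\mu_{k+1}$ and $R_m=\sum_{j\le m}\rho_j$, so that $R_k=1/H_\star(\epsilon)$. From (1),

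$$
\tfrac1n\ge\rho_1\ge\dots\ge\rho_k>0,\qquad \mu_j-\mu_i\ge\sqrt{i\rho_j}\quad(j\le k<i). \tag{2}
$$

**Halving schemes.** A *halving scheme* starts from a set $S_L$ of $N\ge2$ arms, where $L=\lceil\log_2N\rceil$. We write $h=1+\ln L$. Stages are counted downwards, $\ell=L,\dots,1$, and have sizes $n_L=N$ and $n_{\ell-1}=\lceil n_\ell/2\rceil$. Thus $2^{\ell-1}<n_\ell\le2^\ell$. Let $q_\ell=\lfloor n_\ell/16\rfloor$.

In stage $\ell$, each $a\in S_\ell$ receives a deterministic number $t_\ell$ of fresh pulls, with average $\hat\mu_{a,\ell}$. The $n_{\ell-1}-2q_\ell$ arms with the largest averages are the *leaders*, and the smallest average of a leader is the *cutoff* $\theta_\ell$. The set $S_{\ell-1}$ consists of the leaders and $2q_\ell$ other arms of $S_\ell$, chosen by any rule based on the past. The output is the single arm in $S_0$.

SH is the scheme with $N=n$ and $t_\ell=\lfloor T/(n_\ell L)\rfloor$ that gives the extra places to the next largest averages.

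## 3 A Sharper Analysis of Sequential Halving

**Theorem 1.** For every $m\le k$ and $T\ge CLh/\rho_m$, SH satisfies

$$
\mathbb P(\Delta_J>\epsilon)\le3\exp\Big(-\frac{c\,TR_m}{L\ln(2k)}\Big).
$$

For $m=k$ the exponent is $cT/(H_\star(\epsilon)L\ln(2k))$.

Appendix B.2 gives the proof. Its main observation is that the cutoffs can fall only slightly from one stage to the next. An error therefore forces all cutoffs below deterministic levels. Every good arm must then fall below one of these levels, and those events are independent across arms.

**Comparison with $H_2$.** If $j\le g(\epsilon/2)$ and $i>k$, then $\mu_j-\mu_i\ge\Delta_i/2$, so $\rho_j\ge\rho_1/4$. The choice $m=g(\epsilon/2)$ therefore recovers Theorem 1 of Zhao et al., including its budget condition. Since $H_\star$ is nonincreasing in $\epsilon$, we also get

$$
H_\star(\epsilon)\le4\inf_{\epsilon'\le\epsilon}H_2(\epsilon').
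$$

The improvement can be polynomial. Let $n=k^2\ge16$ and $\epsilon=n^{-1/4}$. Give arms $2,\dots,k$ the gap $2\epsilon/3$, the next $k$ arms the gap $2\epsilon$, and the rest the gap $1$. Every $\rho_j$ is at least $4/(9n)$, so $H_\star(\epsilon)\le\frac94\sqrt n$. In contrast, $H_2(\epsilon')\ge n$ for all $\epsilon'\le\epsilon$. The $(m,\epsilon)$ bound of Zhao et al. does not help either, because $n/(m(\mu_m-b)^2)\ge n/4$ for every $m\le k$.

**Polynomial gap instances.** Polynomial($\alpha$) has $\Delta_i=(i/n)^\alpha$ for $i\ge2$. For $\alpha\ge1/2$, Appendix B.5 shows that

$$
\Delta_{k+1}^{-2}\le H_\star(\epsilon)\le35\,\Delta_{k+1}^{-2}. \tag{3}
$$

**Lower bounds.** Our lower bounds use unit-variance Gaussian rewards. The first makes no assumption on the means, and the algorithm may depend on $T$, $\epsilon$ and the sorted vector $\mu$.

**Theorem 2.** For every $\mu$, $\epsilon$, $T$ and every algorithm, there is a permutation of the arms under which

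$$
\mathbb P(\Delta_J>\epsilon)\ge\frac1{(k+1)^2}\exp\Big(-\frac{32\,T}{H_\star(\epsilon)}\Big).
$$

See Appendix B.4. Reaching error $\delta\le(k+1)^{-4}$ thus requires at least $H_\star(\epsilon)\ln(1/\delta)/64$ pulls. Some prefactor decaying in $k$ is unavoidable: when $k=n-1$, a random guess errs with probability $1/(k+1)$.

**Theorem 3.** The following hold for every algorithm.

(a) Consider Polynomial($\alpha$) with $\alpha\ge1/2$ and $T\ge kH_\star(\epsilon)$. Under some permutation of the arms,

$$
\mathbb P(\Delta_J>\epsilon)\ge\exp\Big(-\frac{C_\alpha T}{H_\star(\epsilon)\ln^2(2k)}\Big),
$$

where $C_\alpha$ depends only on $\alpha$.

(b) If $n\ge16k$, then for every $T$ some instance with exactly $k$ optimal arms has

$$
\mathbb P(\Delta_J>0)\ge\frac14\exp\Big(-\frac{36\,T}{H_\star(0)\lfloor\log_2(n/k)\rfloor}\Big).
$$

Both parts are proved in Appendix B.5. Together they show that a guarantee $C\exp(-T/(\Gamma' H_\star))$, valid for all large $T$ and all instances with given $n$ and $k$, requires $\Gamma'\ge c(\ln n+\ln^2k)$.

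## 4 Wild Cards for the Data-Poor Regime

With a small budget, the early stages of SH are too noisy to protect good arms. WSH gives each arm a random ticket that it keeps for the whole run. Among arms that narrowly miss the cutoff, those with the smallest tickets advance as wild cards. One lucky draw can then carry a good arm through all the noisy stages.

> **Algorithm 1: Wild-card Sequential Halving (WSH)**
>
> **Input:** budget $T\ge48$, arms $[n]$.
>
> 1. Draw independent tickets $U_a\sim\mathrm{Unif}[0,1]$. Let $S_L$ be the $N=\min\{n,\lfloor T/24\rfloor\}$ arms with the smallest tickets.
> 2. Set $B=T/(6L)$, $\sigma_\ell=\sqrt{2^\ell/B}$, $\beta=28+\sqrt{2h}$, and
> $$w_\ell=\frac1{3L}+\frac1{3h\ell}+\frac1{12}\Big(\frac34\Big)^{L-\ell}.$$
> 3. For $\ell=L,\dots,1$:
>    - Pull each arm of $S_\ell$ exactly $t_\ell=\lfloor w_\ell T/n_\ell\rfloor$ times.
>    - Call a non-leader $a$ *eligible* if $\hat\mu_{a,\ell}\ge\theta_\ell-\beta\sigma_\ell$.
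>    - Keep the leaders and the $2q_\ell$ eligible arms with the smallest tickets. If too few are eligible, fill up with other arms of $S_\ell$.
>
> **Output:** the arm in $S_0$.

The weights sum to at most one, so the budget is respected.

**Theorem 4.** Let $\Gamma=\min\{L^2,\ (L+\ln^2k)h\}$. For every $T\ge48$ and every $\epsilon\ge0$, WSH satisfies both

$$
\text{(a)}\quad\mathbb P(\Delta_J>\epsilon)\le7\exp\Big(-\frac{c\,T}{\Gamma H_\star(\epsilon)}\Big),\qquad
\text{(b)}\quad\mathbb P(\Delta_J>\epsilon)\le C\exp\Big(-\frac{c\,T\epsilon^2}{n}\Big).
$$

It also satisfies Theorem 1.

Appendix C contains the proof. By Theorem 3, for large budgets $\Gamma$ is optimal up to the factor $h=O(\ln\ln n)$, and up to a constant if $k\ge\sqrt n$.

Moreover, $H_\star(\epsilon)\le1/\rho_1\le\sum_i(\epsilon\vee\Delta_i)^{-2}$. So a single algorithm has sample complexity both $O(n\epsilon^{-2}\ln(1/\delta))$ and $\tilde O(\sum_i(\epsilon\vee\Delta_i)^{-2}\ln(1/\delta))$, as Zhao et al. asked.

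**Implications for polynomial gaps.** Here the exponent is now known up to a constant, logarithms included.

**Corollary 1.** Consider Gaussian Polynomial($\alpha$) with $\alpha\ge1/2$, $k\ge\sqrt n$ and $T\ge\max\{48,kH_\star(\epsilon)\}$. WSH errs with probability at most $7\exp(-cT\epsilon^2/\ln^2n)$. Every algorithm errs with probability at least $\exp(-C_\alpha T\epsilon^2/\ln^2n)$ under some permutation.

**Implications for simple regret.**

**Corollary 2.** Let $\Lambda_m=(n/m)Lh+L^2$. For all $m\le n$ and $\epsilon>0$, WSH satisfies

$$
\mathbb P(\mu_J<\mu_m-\epsilon)\le7e^{-cT\epsilon^2/\Lambda_m},\qquad
\mathbb E\Delta_J\le\min\Big\{C\sqrt{n/T},\ \Delta_m+C\sqrt{\Lambda_m/T}\Big\}.
$$

**Anytime version.** Restart WSH with budgets $48,96,192,\dots$ and report the output of the last finished run. At any time $t\ge48$, that run had budget at least $t/4$. Theorem 4 therefore holds at every such time, with different constants.

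## 5 Conclusion

The error exponent for returning a good arm is, up to logarithms, the sum of the rates of the good arms. Two gaps remain. For general $k$, our logarithmic factor may exceed the optimal one by $\ln\ln n$. Also, Theorem 2 says nothing about error probabilities above $(k+1)^{-2}$, where the instance-wise complexity can be smaller than $H_\star$. We have not optimized constants, and we make no claim about empirical performance.

# Appendix

## A Related work

**Returning a good arm.** The closest work is Zhao et al. (2023), whose union bound over sets of deviating arms we reuse in Lemma 1. Pairwise gaps $\mu_j-\mu_i$ already appear in the upper bound of Katz-Samuels and Jamieson (2020). That bound concerns an expected time, needs $\delta$ as input, and has a term in $(\mu_k-\mu_{k+1})^{-2}$ that makes it linear in $n$ on polynomial instances.

Among later results, Li et al. (2026a) obtain the rate $\rho_1$ for Successive Rejects, up to logarithms. Saad et al. (2026) give an $(m,\epsilon)$ bound for bracketed SH with $(n/m)\log(eT)\log^3(2n)$ in place of our $\Lambda_m$. For a different objective with a known threshold, Li et al. (2026b) multiply per-arm failure probabilities after a uniform first stage. We use the same independence, with Lemma 2 supplying the thresholds.

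**Infinitely many arms.** De Heide et al. (2021) run halving on a large random sample and reserve places for fresh arms. Wild cards are a variation on that idea and on the brackets of Katz-Samuels and Jamieson. When a fraction $p$ of the arms is optimal and all others have gap at least $\Delta$, de Heide et al. obtain the exponent $Tp\Delta^2/\log T$. It does not adapt to the other gaps, but on that class its logarithmic factor can be smaller than ours.

The $\log^2$ phenomenon was found for infinite reservoirs. Gong and Sellke (2023), answering a question of Grossman and Moshkovitz (2016), proved that the optimal exponent there has order $T/\log^2T$. Theorem 3(a) is a finite-armed, nonasymptotic counterpart, inspired by their adversary that slowly degrades heavily sampled arms.

**Best arm identification.** For $k=1$, Audibert et al. (2010) proved an asymptotic permutation lower bound by displacing arms along a chain. Theorem 2 builds such chains for all good arms at once. Theorem 3(b) applies the construction of Carpentier and Locatelli (2016) to blocks of arms.

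**Minimax rates.** The geometric part of $w_\ell$ comes from Median Elimination (Even-Dar et al., 2006). Zhao et al. (2023) and Hwang and Park (2026) use such schedules to obtain the worst-case rate for halving.

## B Proofs for Section 3

### B.1 The cutoffs of a halving scheme

Consider any halving scheme with $n_\ell t_\ell\ge B>0$ for all $\ell$. Put

$$
\sigma_\ell=\sqrt{2^\ell/B}\ge t_\ell^{-1/2},\qquad z=\sqrt{2h},\qquad\beta=28+z\le30\sqrt h .
$$

Note that $Le^{-z^2/2}=1/e$.

Draw in advance the errors $\xi_{a,\ell}=\hat\mu_{a,\ell}-\mu_a$ for all arms and stages, whether or not they are observed. They are independent and sub-Gaussian with variance proxy $1/t_\ell$. Let $\zeta_\ell$ be the $(q_\ell+1)$-th largest value of $|\xi_{a,\ell}|$ over $a\in S_\ell$. Call $a\in S_\ell$ an *outlier* if $|\xi_{a,\ell}|>\zeta_\ell$, so that stage $\ell$ has at most $q_\ell$ outliers. Define

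$$
\eta_\ell=(\zeta_\ell-4t_\ell^{-1/2})_+,\qquad W=\sum_\ell n_\ell t_\ell\,\eta_\ell^2 .
$$

**Lemma 1.** $\mathbb E\,e^{W/64}\le2$.

*Proof.* Condition on everything before stage $\ell$, and write $q=q_\ell+1>n_\ell/16$. For $y\ge0$, a union bound over sets of $q$ arms and the inequality $\binom{n_\ell}{q}\le(16e)^q$ give

$$
\mathbb P(\eta_\ell>y)\le\binom{n_\ell}{q}\big(2e^{-8-t_\ell y^2/2}\big)^q\le30^{-q}e^{-n_\ell t_\ell y^2/32}.
$$

Integrating this tail, the conditional mean of $e^{n_\ell t_\ell\eta_\ell^2/64}$ is at most $1+30^{-q}$. Since $q\ge\max\{1,\ell-4\}$, the product of these bounds over the stages is at most $\exp(4/30+1/29)\le2$. ∎

**Lemma 2.** For every $\ell$,

$$
\theta_\ell\le\mu_{\lceil n_\ell/4\rceil}+\zeta_\ell\qquad\text{and}\qquad\theta_\ell\le\mu_J+2\sum_{s\le\ell}\zeta_s .
$$

*Proof.* At least $n_{\ell-1}-3q_\ell\ge n_\ell/4$ leaders are not outliers, and each has mean at least $\theta_\ell-\zeta_\ell$. This proves the first bound.

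For $\ell\ge2$, at least $n_{\ell-1}-3q_\ell-q_{\ell-1}$ of these arms are not outliers in stage $\ell-1$ either. This number is at least $n_{\ell-2}$, because $q_{\ell-1}\le q_\ell$ and $n_{\ell-1}-n_{\ell-2}=\lfloor n_{\ell-1}/2\rfloor\ge4q_\ell$. Their averages in stage $\ell-1$ are at least $\theta_\ell-\zeta_\ell-\zeta_{\ell-1}$, so

$$
\theta_{\ell-1}\ge\theta_\ell-\zeta_\ell-\zeta_{\ell-1}.
$$

Stage 1 has no outliers and its only leader is $J$, so $\theta_1\le\mu_J+\zeta_1$. Summing proves the second bound. ∎

Now fix $m\le k$ and define

$$
G=\{j\le m:\rho_j\ge R_m/(2k)\},\qquad\gamma=\tfrac12\min_{j\in G}(\mu_j-b),\qquad d^2=\max\{R_m,(\mu_m-b)^2\}.
$$

The omitted rates sum to at most $R_m/2$. Also, (2) gives $(\mu_j-b)^2\ge R_m/2$ for $j\in G$. Hence

$$
\sum_{j\in G}\rho_j\ge R_m/2,\qquad\gamma^2\ge d^2/8. \tag{4}
$$

Let $K=\min\{L,\lceil\log_2(4k)\rceil\}$, and set

$$
V=\frac1B+\sum_{\ell\le K}\frac1{n_\ell t_\ell},\qquad\mathcal E=\{J>k\}\cap\{W\le\gamma^2/(4V)\}.
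$$

Lemma 1, Markov's inequality and (4) give

$$
\mathbb P(J>k)\le\mathbb P(\mathcal E)+2e^{-cd^2/V}. \tag{5}
$$

Put $i_\ell=k+1$ for $\ell\le K$ and $i_\ell=\lceil n_\ell/4\rceil$ for $\ell>K$. In both cases $i_\ell>k$ and $i_\ell\ge2^\ell/8$. For $j\in G$, define

$$
\delta_{j,\ell}=\tfrac12(\mu_j-\mu_{i_\ell})\ \ge\ \max\{\gamma,\tfrac12\sqrt{i_\ell\rho_j}\}. \tag{6}
$$

**Lemma 3.** On $\mathcal E$, for all $\ell$ and all $j\in G$,

$$
\zeta_\ell\le4\sigma_\ell+\gamma,\qquad\theta_\ell\le\mu_j-\delta_{j,\ell}+28\sigma_\ell .
$$

*Proof.* On $\mathcal E$, each $\eta_\ell$ is at most $\sqrt{W/B}\le\gamma/2$, which gives the first bound. By Cauchy–Schwarz, $\sum_{s\le K}\eta_s\le\sqrt{WV}\le\gamma/2$. Also $8\sum_{s\le\ell}\sigma_s\le28\sigma_\ell$.

Apply the first bound of Lemma 2 if $\ell>K$. If $\ell\le K$, apply the second together with $\mu_J\le b$. Either way $\theta_\ell\le\mu_{i_\ell}+28\sigma_\ell+\gamma$. Finally, $\mu_{i_\ell}+\gamma\le\mu_j-\delta_{j,\ell}$ by (6). ∎

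Call $j\in G$ *strong* if $B\rho_j\ge128\beta^2$, and *weak* otherwise.

**Lemma 4.** Suppose $N=n$ and $j$ is strong. Then $\mathcal E$ is contained in an event $F_j$ that depends only on $(\xi_{j,\ell})_\ell$ and has $\mathbb P(F_j)\le e^{-B\rho_j/256}$.

*Proof.* Let $y=\sqrt{B\rho_j/128}\ge\beta$, and let $F_j$ be the event that $\xi_{j,\ell}\le-(y+z)\sigma_\ell$ for some $\ell$. Then $\mathbb P(F_j)\le Le^{-z^2/2}e^{-y^2/2}\le e^{-B\rho_j/256}$.

On $\mathcal E$, arm $j$ is eliminated in some stage $\ell$, so $\hat\mu_{j,\ell}\le\theta_\ell$. By (6) and $i_\ell\ge2^\ell/8$, we have $\delta_{j,\ell}\ge2y\sigma_\ell$. Lemma 3 now gives $\xi_{j,\ell}\le-(2y-28)\sigma_\ell\le-(y+z)\sigma_\ell$. ∎

### B.2 Proof of Theorem 1

Since $\rho_m\le1/n$, the budget condition implies $T\ge nL$. We may therefore take $B=T/(2L)$. For $C$ large enough, the same condition makes every arm of $G$ strong. The events $F_j$ are independent, so Lemma 4 and (4) give $\mathbb P(\mathcal E)\le e^{-BR_m/512}$. Insert this in (5), and use $d^2\ge R_m$ and $V\le(K+1)/B\le C\ln(2k)/B$. ∎

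### B.3 A change of measure

In the lower bounds, the learner pulls *slots* $1,\dots,n$ and returns a slot $J$. Under a permutation $\pi$, slot $a$ has mean $\mu_{\pi(a)}$, and the error event is $\{\pi(J)>k\}$. Let $T_a$ be the number of pulls of slot $a$.

**Lemma 5.** Let $\mathbb P$ and $\mathbb Q$ be laws of the interaction that agree on all randomness drawn at time zero. Suppose that under each law the $t$-th reward, given the past, is Gaussian with variance one. Let $d_t$ be its conditional mean under $\mathbb P$ minus that under $\mathbb Q$, assume $|d_t|\le1$, and put $Y=\sum_td_t^2$. If $\mathbb Q(E)>0$, then

$$
\mathbb P(E)\ge\mathbb Q(E)^2\exp(-\mathbb E_{\mathbb Q}[Y\mid E]).
$$

*Proof.* We have $d\mathbb P/d\mathbb Q=e^{X-Y/2}$, where $X=\sum_td_tZ_t$ and the $Z_t$ are the standard Gaussian innovations under $\mathbb Q$. Since $\mathbb E_{\mathbb Q}e^{-X-Y/2}=1$, Jensen's inequality gives $\mathbb E_{\mathbb Q}[X+Y/2\mid E]\ge\ln\mathbb Q(E)$. A second use of Jensen's inequality gives $\mathbb P(E)\ge\mathbb Q(E)\exp(\mathbb E_{\mathbb Q}[X-Y/2\mid E])$. Combine the two. ∎

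### B.4 Proof of Theorem 2

We construct reference means $\nu_a$ and a random permutation $\pi$ such that, for all slots $a$ and $y$,

$$
\Pr(\pi(y)>k)\ge\frac1{k+1},\qquad\mathbb E\big[(\nu_a-\mu_{\pi(a)})^2\ \big|\ \pi(y)>k\big]\le32R_k. \tag{7}
$$

This suffices. Draw $\pi$ at time zero, and let slot $a$ have mean $\mu_{\pi(a)}$ under $\mathbb P$ and $\nu_a$ under $\mathbb Q$. Then $Y=\sum_aT_a(\nu_a-\mu_{\pi(a)})^2$. Under $\mathbb Q$, the permutation is independent of the interaction. For $E=\{\pi(J)>k\}$, (7) therefore gives $\mathbb Q(E)\ge1/(k+1)$ and $\mathbb E_{\mathbb Q}[Y\mid E]\le32TR_k$. Lemma 5 proves the bound on average over $\pi$, and hence for some $\pi$.

We call $\mathbb E(\nu_a-\mu_{\pi(a)})^2$ the *cost* of slot $a$.

**Step 1: a pool of arms near $b$.** Let $k_0=\lceil k/2\rceil$. For $j\le k$, put $\tilde\mu_j=\mu_{\min(j,k_0)}\ge\mu_j$ and $r_j=\rho_{\min(j,k_0)}$. Then $\bar R:=\sum_{j\le k}r_j\le2R_k$. Define

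$$
O=\{j\le k:(\tilde\mu_j-b)^2\le\max(4kr_j,\,16\bar R)\}.
$$

We claim that $\sum_{j\in O}(\mu_j-b)^2\le16\bar R\,|O|$. The ratio

$$
\frac{r_j}{(\tilde\mu_j-b)^2}=\min_{i>k}\frac1i\Big(1+\frac{b-\mu_i}{\tilde\mu_j-b}\Big)^2
$$

is nondecreasing in $j$ and constant for $j\ge k_0$. So the set where $(\tilde\mu_j-b)^2\le4kr_j$ is empty or has at least $k/2$ elements. In the latter case, the average of $(\mu_j-b)^2$ over it is at most $8\bar R$. Each remaining element of $O$ contributes at most $16\bar R$, which proves the claim.

Call $O\cup\{k+1\}$ the *pool*. On the pool, set $\nu_a=b$ and let $\pi$ be a uniformly random permutation. For all $a>k+1$, set $\nu_a=\mu_a$.

**Step 2: a chain for each other good arm.** Fix $j\le k$ outside $O$. Let $i>k$ attain the minimum defining $r_j$. Set $\nu_j=\mu_i$ and $D=\tilde\mu_j-\mu_i$. Since $ir_j=D^2\ge(\tilde\mu_j-b)^2$, we have $i>4k$ and $i>16\bar R/r_j$.

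Consider the powers of two $p$ in $[2\bar R/r_j,\ i/4]$. There is at least one. The smallest is below $4\bar R/r_j$ and the largest exceeds $i/8$. The blocks

$$
A_{j,p}=\{i-2p+1,\dots,i-p\}
$$

are disjoint and contain only indices above $k+1$. For $a\in A_{j,p}$, (2) gives $\tilde\mu_j-\mu_a\ge D\sqrt{a/i}\ge Da/i$. Therefore

$$
0\le\mu_a-\mu_i\le2pD/i. \tag{8}
$$

We assign arms to slots fractionally. Each of the following moves carries one unit of mass, spread uniformly over its source and its target:

- arm $j$ moves to the slots of its largest block;
- for consecutive blocks, the arms of $A_{j,2p}$ move to the slots of $A_{j,p}$;
- the arms of the smallest block move to slot $j$.

An index in $A_{j,p}$ both sends and receives mass $1/p\le r_j/(2\bar R)$. Over all $j$, this totals at most $1/2$. The rest of each arm $a>k+1$ stays in its own slot. This defines a doubly stochastic matrix on the indices outside the pool. By the Birkhoff–von Neumann theorem, it is the mean of a random permutation matrix. Use that permutation for $\pi$ outside the pool, independently of Step 1.

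**Step 3: costs.** In the chain of $j$, a slot $a$ of the largest block has $0\le\mu_j-\mu_a\le D$, so it incurs cost at most $D^2/p\le8r_j$. By (8), a slot of any other block incurs at most $(4pD/i)^2/p=16pr_j/i\le4r_j$. Summing over $j$, every slot $a>k+1$ has cost at most $8\bar R$. With $p$ the smallest block size, slot $j$ has cost at most $(2pD/i)^2\le pr_j\le4\bar R$.

**Step 4: conditioning.** If $y$ is outside the pool, then $\Pr(\pi(y)>k)\ge1/2$. Conditioning on this event at most doubles the costs outside the pool. The costs inside it are unchanged and at most $16\bar R$.

If $y$ is in the pool, the event is $\{\pi(y)=k+1\}$, which has probability at least $1/(k+1)$. Costs outside the pool are unchanged and slot $y$ has cost zero. Every other pool slot receives a uniform element of $O$, so its cost is at most $16\bar R$.

Since $16\bar R\le32R_k$, (7) follows. ∎

### B.5 Proofs of (3) and Theorem 3

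**Proof of (3).** Put $D=\Delta_{k+1}$. Each $\rho_j$ is at most $D^2/(k+1)$, so $R_k\le D^2$. If $j\le(k+1)/2$ and $i>k$, then $\mu_j-\mu_i\ge(1-2^{-1/2})\Delta_i$ and $\Delta_i^2/i\ge D^2/(k+1)$. There are at least $(k+1)/3$ such $j$, so $R_k\ge(1-2^{-1/2})^2D^2/3\ge D^2/35$. ∎

**Part (a).** Let $s=\lceil\sqrt{2k}\rceil$. Under $\mathbb Q$, each slot $a>k+1$ has mean $\mu_a$, and the $t$-th pull of a slot $a\le k+1$ has mean

$$
f_a(t)=\min\Big\{\mu_a,\ b+D\,\frac{\ln(T/t)}{\ln s}\Big\}.
$$

Put $f_a(0)=\mu_a$. After the run, define for $a\le k+1$ the values $\nu_a=f_a(T_a)$, except that $\nu_J=b$ if $J\le k+1$.

For $t\le T_a$, the difference $|f_a(t)-\nu_a|$ is at most $D\ln(T_a/t)/\ln s$ if $a\ne J$, and at most $D\ln(T/t)/\ln s$ if $a=J$. Since $\sum_{t\le u}\ln^2(u/t)\le2u$,

$$
\sum_{a\le k+1}\sum_{t\le T_a}(f_a(t)-\nu_a)^2\le\frac{4TD^2}{\ln^2s}. \tag{9}
$$

We have $b\le\nu_a\le\mu_a$, and $\nu_a=\mu_a$ unless $T_a>T/s$ or $a=J$. So at most $s$ coordinates have changed.

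Rank slots $1,\dots,k+1$ by decreasing $\nu_a$, placing $J$ last if it is among them and breaking other ties by index. Let $\pi(a)$ be the rank of $a$, and put $\pi(a)=a$ for $a>k+1$. Then $\pi(J)>k$. The $i$-th largest value of $\nu$ lies between $\mu_{\min(i+s,k+1)}$ and $\mu_i$. Hölder continuity of $x^\alpha$ on $[0,1]$ therefore gives

$$
|\nu_a-\mu_{\pi(a)}|\le\max\{1,\alpha\}\,D\Big(\frac{s+1}{k+1}\Big)^{\min\{1,\alpha\}}\le\frac{C_\alpha D}{\ln(2k)}. \tag{10}
$$

Unchanged slots keep their relative order. So $\pi$ is determined by a list of $s$ (slot, rank) pairs, and some fixed $\pi_0$ has $\mathbb Q(\pi=\pi_0)\ge(k+1)^{-2s}$.

Let $\mathbb P$ be the instance permuted by $\pi_0$. On $\{\pi=\pi_0\}$ the output is an error for this instance, and (9) and (10) give $Y\le C_\alpha TD^2/\ln^2(2k)$. By Lemma 5, the error probability is at least

$$
\exp\big(-4s\ln(k+1)-C_\alpha TD^2/\ln^2(2k)\big).
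$$

To finish, use $s\ln(k+1)\le Ck/\ln^2(2k)$, the assumption $k\le T/H_\star(\epsilon)$, and (3). ∎

**Part (b).** Let $M=\lfloor\log_2(n/k)\rfloor\ge4$. Under $\mathbb Q$, slot $a$ has mean $\nu_a=(n-a)/(2n)$. For $0\le\ell<M$, split the slots in $(2^\ell k,2^{\ell+1}k]$ into $2^\ell$ blocks of size $k$. Write $T_A$ for the number of pulls of block $A$. Averaging over all blocks with weights $2^{-\ell}/M$ shows that some block $A$, at some level $\ell$, satisfies

$$
2^\ell\,\mathbb E_{\mathbb Q}T_A/T+\mathbb Q(J\in A)\le2/M\le1/2 .
$$

Define $\mathbb P$ by raising the means in $A$ to $1/2+v$, where $v=2^\ell k/(2n)$. Each mean moves by at most $3v$, and $A$ becomes the set of optimal arms. The arm of rank $i>k$ has mean at most $\nu_{i-k}$, so its gap is at least $\max\{2^\ell k,i\}/(2n)$. Hence $1/H_\star(0)\ge2^\ell k^2/(4n^2)=v^2/2^\ell$.

For $E=\{J\notin A\}$ we have $\mathbb Q(E)\ge1/2$ and

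$$
\mathbb E_{\mathbb Q}[Y\mid E]\le18v^2\,\mathbb E_{\mathbb Q}T_A\le\frac{36\,T}{MH_\star(0)}.
$$

Lemma 5 completes the proof. ∎

## C Proofs for Section 4

Since $n_\ell\le2^\ell$ and $2^L<2N$,

$$
\frac{w_\ell T}{n_\ell}\ge\frac{T}{24N}\Big(\frac32\Big)^{L-\ell}\ge1. \tag{11}
$$

Thus $n_\ell t_\ell\ge w_\ell T/2\ge B$, and Appendix B.1 applies to WSH. We keep its notation. The first two terms of $w_\ell$ give

$$
V\le\frac6T\big(L+K\min\{L,Kh\}\big)\le\frac{C\Gamma}{T}. \tag{12}
$$

### C.1 Weak arms

**Proposition 1.** For every $m\le k$, WSH satisfies

$$
\mathbb P(J>k)\le2e^{-cTd^2/\Gamma}+5e^{-cTR_m/(Lh)}.
$$

*Proof.* By (5) and (12), it suffices to bound $\mathbb P(\mathcal E)$ by the second term. If any arm is strong, then $B\ge128\beta^2n$ by (2). In that case $N=n$, and Lemma 4 supplies an event $F_j$ for each strong arm.

**Step 1: events for weak arms.** Call the numbers $2^pR_m/(2k)$, for $p=0,1,\dots$, the *grid*. Put $u(r)=Br/(2200\beta^2)$. For weak $j$, let $r_j\in(\rho_j/2,\rho_j]$ be the largest grid value not exceeding $\rho_j$. Then $u(r_j)\le1$. Define $F_j$ as the complement of

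$$
\{U_j\le u(r_j)\}\cap\{\xi_{j,\ell}\ge-z\sigma_\ell\text{ for all }\ell\}.
$$

The two events are independent and the second has probability at least $1-1/e$. So

$$
\mathbb P(F_j)\le1-u(r_j)/2\le e^{-cB\rho_j/h}.
$$

**Step 2: small tickets are rarely crowded.** Let $\mathcal C$ be the event that one of the following occurs.

1. $N<n$, and at least $N$ arms have $U_a\le u(1/n)$.
2. For some grid value $r$ and some stage $\ell$ with $kr\le4\beta^2\sigma_\ell^2$, at least $q_\ell+1$ arms $a\le9\beta^2\sigma_\ell^2/r$ have $U_a\le u(r)$.

A binomial variable with mean at most $q/e^2$ reaches $q$ with probability at most $e^{-q}$. Put $x=BR_m/(256\beta^2)$.

In case 1, the mean count is at most $B/(2200\beta^2)$, while $N\ge T/48\ge B/8$. The probability is at most $e^{-B/8}\le e^{-x}$, because $R_m\le1$.

In case 2, fix $r=2^pR_m/(2k)$ and $\ell$. The mean count is at most $9\cdot2^\ell/2200\le2^\ell/(32e^2)$, while $q_\ell+1\ge2^\ell/32$. The probability is thus at most $e^{-2^\ell/32}$. The restriction on $\ell$ reads $2^\ell/32\ge2^px$. For $x\ge1$, a union bound over $r$ and $\ell$ gives at most

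$$
\sum_{p,p'\ge0}e^{-2^{p+p'}x}\le e^{-x}\sum_{s\ge0}(s+1)e^{1-2^s}\le3e^{-x}.
$$

For $x<1$ the bound $3e^{-x}$ is trivial. Altogether, $\mathbb P(\mathcal C)\le4e^{-x}$.

**Step 3: $\mathcal E\setminus\mathcal C\subseteq F_j$ for every weak $j$.** Suppose that $\mathcal E$ holds and that $\mathcal C$ and $F_j$ both fail. Write $r=r_j$. Since $r\le1/n$ and case 1 fails, $j\in S_L$. As $J>k$, arm $j$ is eliminated in some stage $\ell$, where

$$
\mu_j-z\sigma_\ell\le\hat\mu_{j,\ell}\le\theta_\ell\le\mu_j-\delta_{j,\ell}+28\sigma_\ell
$$

by Lemma 3. These inequalities show that $j$ is eligible and that $\delta_{j,\ell}\le\beta\sigma_\ell$. By (6),

$$
\gamma\le\beta\sigma_\ell,\qquad kr\le4\beta^2\sigma_\ell^2. \tag{13}
$$

Arm $j$ was eligible but received no wild card. So at least $2q_\ell+1$ eligible arms, including $j$, have tickets at most $u(r)$. At least $q_\ell+1$ of them are not outliers. By Lemma 3 and (13), each such arm $a$ satisfies

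$$
\mu_a\ge\theta_\ell-\beta\sigma_\ell-\zeta_\ell\ge\mu_j-(z+\beta+4)\sigma_\ell-\gamma\ge\mu_j-3\beta\sigma_\ell .
$$

It follows that $ar\le9\beta^2\sigma_\ell^2$, by (2) if $a>k$ and by (13) if $a\le k$. This is case 2, a contradiction.

**Step 4: multiplying the probabilities.** Each $F_j$ depends only on the ticket and errors of arm $j$, so these events are independent. With (4),

$$
\mathbb P(\mathcal E)\le\mathbb P(\mathcal C)+\prod_{j\in G}\mathbb P(F_j)\le5e^{-cBR_m/h}.
$$

Substituting $B=T/(6L)$ finishes the proof. ∎

### C.2 Proof of Theorem 4

For (a), take $m=k$ in Proposition 1, and use $d^2\ge R_k$ and $Lh\le\Gamma$.

For (b), we may assume $\epsilon<1$. If $N<n$, then $T<24n$ and the claim is trivial for large $C$. Otherwise put $\tau=T/(48n)$, so that (11) gives $t_\ell\ge\tau(3/2)^{L-\ell}$. Either $J=1$, or $\hat\mu_{1,\ell}\le\theta_\ell$ for some $\ell$. In both cases, Lemma 2 and Cauchy–Schwarz give

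$$
\sqrt\tau\,\Delta_J\le\sqrt\tau\Big(\max_\ell|\xi_{1,\ell}|+2\sum_\ell\zeta_\ell\Big)\le\sqrt\tau\max_\ell|\xi_{1,\ell}|+44+2\sqrt{3W}.
$$

For $x\ge1$, the first term on the right exceeds $x$ with probability at most $2\sum_{s\ge0}e^{-(3/2)^sx^2/2}\le Ce^{-x^2/2}$. Lemma 1 gives $\mathbb P(\sqrt W>x)\le2e^{-x^2/64}$. Hence $\mathbb P(\Delta_J>\epsilon)\le Ce^{-c\tau\epsilon^2}$.

Finally, the budget condition of Theorem 1 forces $N=n$, and the argument of Appendix B.2 applies with $B=T/(6L)$. ∎

### C.3 Proofs of the corollaries

**Corollary 1.** Since $k\ge2$, we have $\epsilon<\Delta_{k+1}\le2^\alpha\Delta_k\le2^\alpha\epsilon$. By (3), $H_\star(\epsilon)$ lies between $4^{-\alpha}\epsilon^{-2}$ and $35\epsilon^{-2}$. Apply Theorem 4(a) with $\Gamma\le C\ln^2n$, and Theorem 3(a) with $\ln(2k)\ge\frac12\ln n$. ∎

**Corollary 2.** Use the accuracy $\Delta_m+\epsilon$, so that $k=g(\Delta_m+\epsilon)\ge m$. If $k=n$, the probability is zero. Otherwise $\mu_m-b>\epsilon$, which gives $d^2\ge\epsilon^2$ and $R_m\ge m\epsilon^2/n$. Proposition 1 and $\Gamma\le L^2$ yield the tail bound. Integrating this bound and Theorem 4(b) over $\epsilon$ gives the simple regret bound. ∎
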